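# Size-Independent Sample Complexity of Deep Networks from Spectral Norms Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds that do not depend on the size of a network usually control the Frobenius norms of its weights, and these already grow with the width at initialization. Fully size-independent bounds around an arbitrary initialization have been limited to two layers or to special activations such as monomials. In this paper, we obtain them at every depth, and we show that only the spectral norms need to be bounded. We determine the Rademacher complexity of spectrally bounded networks of any fixed depth and unlimited width, up to logarithmic factors, for every modulus of smoothness of the activations. For example, networks of depth $L$ with unit spectral norms, arbitrary biases, inputs of norm at most $B$, and GELU, SiLU, softplus, ELU or tanh activation have sample complexity $\tilde\Theta(B^{2L}/\epsilon^2)$ for large $B$. If the derivative of the activation is only $\alpha$-Hölder, the dependence on the accuracy is $\epsilon^{-2/\alpha}$ at every depth. The proof also gives a size-independent margin guarantee under pure differential privacy.

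## 1 Introduction

Neural networks often generalize when they have far more parameters than training samples. This has motivated bounds in terms of the norms of the weights instead of their number. The spectral norm is the natural candidate: it controls the Lipschitz constant, and under standard initializations it stays bounded as the width grows.

However, the known bounds need more than spectral norms. Those of [5, 15] contain a further factor that grows polynomially with the width. Those of [10, 18] involve Frobenius norms, which are of order $\sqrt{\text{width}}$ at initialization. For ReLU, some such factor is unavoidable [17].

Smooth activations behave differently. Vardi, Shamir and Srebro [17] showed that spectral norms suffice for two-layer networks whose activation is a convergent power series. Magen and Shamir [12] treated two-layer networks whose activation has a Lipschitz derivative, assuming also a bounded Frobenius distance from initialization. These results leave two questions open. Do deep networks with ordinary smooth activations have size-independent sample complexity around an arbitrary initialization? How much smoothness makes spectral norms sufficient, and at what rate?

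In this paper, we answer both questions. The main observation is that a hidden vector of bounded norm has few large coordinates. A smooth activation is almost linear on the others, so each layer is a linear map plus a sum of sparsely activated layers. We show that a sparsely activated layer costs only the number of neurons that are active at one input.

### 1.1 Contributions

1. We give upper and lower bounds on the Rademacher complexity of spectrally bounded networks that match up to logarithmic factors, for every fixed depth and every smoothness profile (Theorem 1). Neither the widths nor the input dimension appear in the upper bound, even inside a logarithm. Each neuron may have its own learned activation.
2. We deduce explicit rates for Hölder derivatives and a size-independent bound around any initialization (Corollary 2). The rates are tight for each standard smooth activation separately (Theorem 7).
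3. We give a pure differentially private learner for the same class, with a size-independent margin guarantee (Theorem 8).

### 1.2 Related work

**Spectral norms only.** The closest work is [17]. For two layers and $\sigma(t)=\sum_j a_jt^j$, its bound involves $\sum_j|a_j|B^j$ when the spectral norms are one. This is exponential in $B^2$ for GELU, and infinite for tanh, softplus and SiLU once $B$ is large. Its extension to deep networks covers $\sigma(t)=t^k$. That paper also proves a width-dependent lower bound for activations with a kink. Our lower bounds iterate the same mechanism, in which orthogonal inputs are sent to sign vectors and the activation erases the signs.

**Distance from initialization.** Daniely and Granot [8] bound the sample complexity of deep networks with analytic activations through the Frobenius distance from initialization, with polylogarithmic dependence on the size. Their bound depends much more mildly on the input norm than ours, so neither result contains the other. Two-layer networks are treated in [9, 11, 12].

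**Techniques.** Our sketches are a form of the approximate descriptions of [8] and the probabilistic representations of [7]. The idea of describing a neuron accurately only with small probability is from [9]. We also use random projections [3], sampling proportional to squared entries [1], and the splitting of an accuracy budget familiar from sparse grids [16]. Activation sparsity appears in other generalization bounds [4, 14]. Bassily, Mohri and Suresh [6] gave private margin bounds for Frobenius-bounded networks that depend on the width, and asked whether this dependence can be removed.

### 1.3 Paper Organization

Section 2 defines the complexity measures and the network class. Section 3 contains the upper bound, the lower bounds and the private learner. Section 4 discusses limitations. The lemma on sparsely activated layers is proved in the Appendix.

## 2 Preliminaries

### 2.1 Notation

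We write $[n]=\{1,\dots,n\}$, and $e_i$ for standard basis vectors. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The letter $C$ denotes absolute constants, and subscripts, as in $C_L$ or $c_L$, show what a positive constant may depend on. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors, with the depth fixed.

### 2.2 Complexity Measures and Privacy

The Rademacher complexity of a class $\mathcal F$ of real functions on $\mathcal X$ is
$$\mathcal R_m(\mathcal F)=\sup_{x_1,\dots,x_m\in\mathcal X}\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\xi_if(x_i),$$
where the $\xi_i$ are independent uniform signs. It is nonincreasing in $m$, and it controls uniform convergence for Lipschitz losses.

The class *shatters* $x_1,\dots,x_M$ with margin $\gamma$ if there is a threshold $\theta$ such that, for every $y\in\{\pm1\}^M$, some $f\in\mathcal F$ has $y_i(f(x_i)-\theta)\ge\gamma$ for all $i$. Distribution-free learning to accuracy of order $\gamma$ then requires $\Omega(M)$ samples [2].

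An algorithm is *$\epsilon_p$-differentially private* if replacing one sample changes the probability of any output event by a factor of at most $e^{\epsilon_p}$.

### 2.3 Network Model

A *profile* is a nondecreasing function $\omega:(0,\infty)\to[0,2]$.

**Definition (Activations).** The set $\mathcal A(\omega)$ consists of the $1$-Lipschitz functions $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$ that have the following property. For some $c\in[-1,1]$ and every $\tau>0$, the function $\varphi(t)-ct$ is $\omega(\tau)$-Lipschitz on $[-\tau,\tau]$.

**Definition (Networks).** Fix $L\ge2$, bounds $s_1,\dots,s_L>0$, and $\mathcal X=\{x\in\mathbb R^d:\|x\|\le B\}$. The class $\mathcal F$ consists of all real functions
$$f(x)=W_Lh_{L-1}(x),\qquad h_l(x)=\varphi_l\big(W_lh_{l-1}(x)\big),\qquad h_0(x)=x.$$
Here $\|W_l\|\le s_l$, the widths are arbitrary, and $\varphi_l$ applies a possibly different member of $\mathcal A(\omega)$ to each coordinate. We put $B_l=Bs_1\cdots s_l$.

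This model includes arbitrary biases. Let $\sigma$ be $1$-Lipschitz with $|\sigma'(t)-\sigma'(t')|\le\omega(|t-t'|)$, and let $f$ be a network with activation $\sigma$ and any biases. If a neuron has preactivation $b$ at $x=0$, give it the activation $\sigma(b+t)-\sigma(b)$, which lies in $\mathcal A(\omega)$. This shows that $f-f(0)\in\mathcal F$. The offset $f(0)$ is a single scalar, and we leave it out. A Lipschitz constant larger than one can be moved into the bounds $s_l$.

In the proofs about $\mathcal F$, we divide $x$ by $B$ and $W_l$ by $s_l$, and replace each activation in layer $l$ by $\varphi(B_lt)/B_l$. This *normalized network* computes $f/B_L$. It satisfies $\|h_l(x)\|\le1$, and its $l$-th layer has profile $\omega_l(\tau)=\omega(B_l\tau)$.

## 3 Main Results

### 3.1 Sample Complexity

For integers $j\ge0$, define the gains
$$\Gamma_l(0)=1,\qquad \Gamma_l(j)=\omega(2^{1-j}B_l)\quad(j\ge1,\ l<L),\qquad \Gamma_L(j)=2^{-j}.$$
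Roughly, layer $l$ can merge $4^j$ orthogonal signals into one while keeping a fraction $\Gamma_l(j)$ of their amplitude. Set
$$\Psi_k=B_L\max_{j_1+\dots+j_L=k}\ \prod_{l=1}^L\Gamma_l(j_l).$$

**Theorem 1 (Rademacher Complexity of Spectrally Bounded Networks).** Let $m=4^k$ with $k\ge1$. For every profile and every input dimension $d$,
$$\mathcal R_m(\mathcal F)\le C_L\,k^{5L}\,\Psi_k .$$
If $d\ge Lm$, then $\mathcal R_m(\mathcal F)\ge c_L\Psi_k$.

*Sketch of proof.* For the upper bound, we split each activation into dyadic pieces. Each nonlinear piece forms a sparsely activated layer, and we feed the finer pieces cruder approximations of the previous layer. For the lower bound, we merge orthogonal inputs along a tree. The full proofs are in Sections 3.2 and 3.3. ∎

In particular, a size-independent bound tending to zero exists if and only if $\omega(0+)=0$. Indeed, some $j_l$ is always at least $k/L$, while the choice $j_1=k$ gives $\Psi_k\ge B_L\,\omega(0+)$.

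**Corollary 2 (Hölder Derivatives).** Let $\omega(\tau)=\min\{2,\beta\tau^\alpha\}$ with $0<\alpha\le1$. Put $\kappa_l=\max\{1,\beta^{1/\alpha}B_l\}$ and $\kappa=\prod_{l<L}\kappa_l$. For $\epsilon\le B_L$, we have $\mathcal R_m(\mathcal F)\le\epsilon$ for some
$$m=\tilde O\big(\kappa^2(B_L/\epsilon)^{2/\alpha}\big).$$
This is optimal up to logarithmic factors if $\beta^{1/\alpha}B_l\ge1$ for all $l<L$, $\epsilon\le c_LB_L$, and $d$ is large enough.

*Proof.* We have $\Gamma_l(j)\le2(\kappa_l2^{-j})^\alpha$ for $l<L$, and $\Gamma_L(j)\le2^{-j\alpha}$. Hence $\Psi_k\le2^LB_L(\kappa2^{-k})^\alpha$.

Under the additional assumption, $\Gamma_l(j)\ge\min\{1,(\kappa_l2^{-j})^\alpha\}$ for $l<L$. For $2^k\ge\kappa$, take $j_l=\lfloor\log_2\kappa_l\rfloor$ for $l\le L-2$, take $j_L=0$, and give the rest of $k$ to $j_{L-1}$. Then $\Psi_k\ge2^{-L}B_L(\kappa2^{-k})^\alpha$. Both claims now follow from Theorem 1. ∎

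This answers the question about initialization. Suppose that $\|W_l^0\|\le s$ and $\|W_l-W_l^0\|_F\le R$. Then $\|W_l\|\le s+R$, so an activation with a Lipschitz derivative gives a size-independent bound with rate $\tilde O(m^{-1/2})$ at every depth.

The corollary also covers ReLU networks whose preactivations at $x=0$ all have magnitude at least $b>0$. For these we may take $\alpha=1$ and $\beta=1/b$.

### 3.2 Upper Bound

We measure a class by the length of a randomized description of its members.

**Definition (Sketch).** A *$(\gamma,\delta)$-sketch of size $D$* for a class $\mathcal G$ is a random finite set $\mathcal H$ of functions with $\log|\mathcal H|\le D$, together with a selection rule. Given $g\in\mathcal G$, the randomness behind $\mathcal H$, and fresh randomness, the rule selects $\hat g\in\mathcal H$ such that
$$\mathbb P\big(|\hat g(x)-g(x)|>\gamma\big)\le\delta\qquad\text{for every }x\in\mathcal X.$$
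The class has *type $(\rho,p)$* if its members are bounded by $\rho$ and, for all $0<\gamma\le\rho$ and $0<\delta\le\frac12$, it has a $(\gamma,\delta)$-sketch of size
$$(\rho/\gamma)^2\log^p\!\big(2\rho/(\gamma\delta)\big).$$

A type remains valid when $\rho$ or $p$ is increased, because the zero function serves as a sketch when $\gamma\ge\rho$. Multiplying the class by $a>0$ multiplies $\rho$ by $a$.

**Lemma 3.**

(a) On the unit ball, the class $\{x\mapsto\langle w,x\rangle:\|w\|\le1\}$ has type $(C,2)$.

(b) If $\mathcal G_j$ has type $(\rho_j,p)$ for $j\in[J]$, then $\mathcal G_1+\dots+\mathcal G_J$ has type $(J\sum_j\rho_j,\,p)$.

*Proof.* (a) Assume $\gamma\le1$. Let $A$ have $r=\lceil C\gamma^{-2}\log(2/\delta)\rceil$ rows and independent $N(0,1/r)$ entries. For fixed $w$ and $x$, the Johnson–Lindenstrauss lemma gives
$$\|Aw\|,\|Ax\|\le2,\qquad|\langle Aw,Ax\rangle-\langle w,x\rangle|\le\gamma/2$$
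with probability at least $1-\delta$. Let $\mathcal H$ consist of the functions $\langle v,Ax\rangle$, where $v$ runs over a $\gamma/4$-net of the ball of radius $2$ in $\mathbb R^r$. Select the $v$ nearest to $Aw$. The size is at most $r\log(17/\gamma)$.

(b) Put $\rho=\sum_j\rho_j$, and add $(\gamma\rho_j/\rho,\ \delta/J)$-sketches of the summands. The total size is at most $J(\rho/\gamma)^2\log^p(2J\rho/(\gamma\delta))$. ∎

The next lemma removes the width. Let $\mathcal S_n(\mathcal G)$ be the class of finite sums
$$\sum_iu_i\,\psi_i(g_i(x)),\qquad\|u\|\le1,\quad g_i\in\mathcal G,$$
where each $\psi_i$ is $1$-Lipschitz with $\psi_i(0)=0$, and at most $n$ of the values $\psi_i(g_i(x))$ are nonzero at each $x\in\mathcal X$.

**Lemma 4 (Sparsely Activated Layer).** If $\mathcal G$ has type $(\rho,p)$, then $\mathcal S_n(\mathcal G)$ has type $\big(C_p\,\rho\sqrt{n\log(2n)},\ p+4\big)$.

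The proof is in the Appendix. We now apply the lemma to normalized networks. Define
$$P_0(k)=2^{-k},\qquad P_l(k)=\max_{0\le j\le k}\Gamma_l(j)\,P_{l-1}(k-j).$$
Then $P_l(0)=1$ and $P_{L-1}(k)=\Psi_k/B_L$.

**Theorem 5 (Approximation of Hidden Layers).** For $0\le l<L$ and $k\ge0$, one can assign to every normalized network a map $h_l^{(k)}$ with the following properties.

1. For all $x$, we have $\|h_l(x)-h_l^{(k)}(x)\|\le\min\{1,(k+2)^lP_l(k)\}$.
2. The class $\mathcal G_{l,k}$ of the functions $\langle u,h_l^{(k)}(\cdot)\rangle$, over all networks and all $\|u\|\le1$, has type
$$\big(C_l(k+1)^{3l}\,2^kP_l(k),\ 4l+2\big).$$

*Proof.* For $l=0$, take $h_0^{(k)}(x)=x$ and use Lemma 3(a).

Let $l\ge1$. If $(k+2)^lP_l(k)\ge1$, take $h_l^{(k)}=0$. This case includes $k=0$, so in the remaining case $k\ge1$.

For a neuron with activation $\varphi$ and slope $c$, define $\psi_0(t)=ct$ and
$$\psi_j(t)=\int_0^t(\varphi'(s)-c)\,\mathbf 1\{2^{-j}<|s|\le2^{1-j}\}\,ds,\qquad j\ge1.$$
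Each $\psi_j$ is $\Gamma_l(j)$-Lipschitz on $\mathbb R$. For $j\ge1$, it vanishes on $[-2^{-j},2^{-j}]$. Moreover, for $|t|\le1$,
$$\Big|\varphi(t)-\sum_{j=0}^k\psi_j(t)\Big|\le\omega_l(2^{-k})|t|\le\Gamma_l(k)|t|\le P_l(k)|t|.\tag{1}$$
Applying these pieces coordinatewise, set
$$h_l^{(k)}=\sum_{j=0}^k\psi_j\big(W_lh_{l-1}^{(k-j)}\big).$$

We first bound the error. By (1) and the induction hypothesis,
$$\|h_l-h_l^{(k)}\|\le P_l(k)+\sum_{j=0}^k\Gamma_l(j)(k+2)^{l-1}P_{l-1}(k-j)\le(k+2)^lP_l(k).$$
The right-hand side is less than one, so property 1 holds.

For property 2, fix $\|u\|\le1$ and consider the $k+1$ terms of $\langle u,h_l^{(k)}\rangle$. The term $j=0$ belongs to $\mathcal G_{l-1,k}$, since all slopes lie in $[-1,1]$ and $\|W_l\|\le1$.

Now let $j\ge1$. Every coordinate of $W_lh_{l-1}^{(k-j)}$ belongs to $\mathcal G_{l-1,k-j}$, because the rows of $W_l$ have norm at most one. By property 1, this vector has norm at most $2$ at every $x$. Hence at most $4^{j+1}$ of its coordinates exceed $2^{-j}$ in magnitude, and the $j$-th term belongs to $\Gamma_l(j)\,\mathcal S_{4^{j+1}}(\mathcal G_{l-1,k-j})$.

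By Lemma 4, the $j$-th term therefore ranges over a class of type $(\rho_j,4l+2)$ with
$$\rho_j\le C_l\,\Gamma_l(j)\,2^j\sqrt{k+1}\,(k+1)^{3(l-1)}\,2^{k-j}P_{l-1}(k-j)\le C_l(k+1)^{3l-2}\,2^kP_l(k).$$
The same bound holds for $j=0$. Lemma 3(b) contributes a further factor $(k+1)^2$, which gives property 2. ∎

*Proof of the upper bound in Theorem 1.* Normalize so that $B_L=1$. Every $f\in\mathcal F$ is uniformly within $(k+2)^{L-1}\Psi_k$ of a member of $\mathcal G=\mathcal G_{L-1,k}$. This class has type $(\rho,p)$ with
$$\rho=C_L(k+1)^{3(L-1)}2^k\Psi_k,\qquad p=4L-2.\tag{2}$$

Fix $m$ inputs and $t\le\rho$. Take a $(t/2,\frac1{4m})$-sketch $\mathcal H$, and let $D$ be its size. Suppose that $g_1,\dots,g_M\in\mathcal G$ are more than $t$ apart in the maximum norm on the inputs. Each of them is within $t/2$ of a member of $\mathcal H$ with probability at least $3/4$, and no member serves two of them. Thus $M\le\frac43e^D$, and the covering numbers of $\mathcal G$ satisfy
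$$\log N(t)\le1+(2\rho/t)^2\log^p(16\rho m/t).$$
Dudley's inequality, truncated at $\rho/\sqrt m$, gives
$$\mathcal R_m(\mathcal G)\le\frac{4\rho}{\sqrt m}+\frac{12}{\sqrt m}\int_{\rho/\sqrt m}^{\rho}\sqrt{\log N(t)}\,dt\le C_L\frac{\rho\,k^{p/2+1}}{2^k}\le C_Lk^{5L}\Psi_k.$$
Adding the approximation error completes the proof. ∎

Lemma 4 is also useful without smoothness. Consider bias-free ReLU networks on a domain where each input activates at most $n_l$ neurons of layer $l$. Applying the lemma $L-1$ times, followed by the same integral, bounds their Rademacher complexity by $\tilde O\big(B_L\sqrt{n_1\cdots n_{L-1}/m}\big)$.

### 3.3 Lower Bounds

**Theorem 6 (General Profiles).** If $d\ge L4^k$, then $\mathcal F$ shatters $M$ points with margin $c_L\Psi_k$, where $M$ is a power of four and $c_L4^k\le M\le4^k$.

*Proof.* We construct normalized networks. Let $j_1,\dots,j_L$ attain the maximum in $\Psi_k$, and let $j_*=\lceil\log_2\sqrt{8L}\rceil$. Set
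$$n_l=4^{\max\{j_l-j_*,0\}}\quad(l<L),\qquad n_L=4^{j_L},\qquad M=n_1\cdots n_L.$$
Then $4^{k-Lj_*}\le M\le4^k$. For $i\in[n_1]\times\dots\times[n_L]$, write $i_{\ge l}=(i_l,\dots,i_L)$. The inputs are the unit vectors
$$x_i=L^{-1/2}\big(e_i;\ e_{i_{\ge1}},\dots,e_{i_{\ge L-1}}\big).$$
We call the first block the signal and the other blocks the carriers.

Given labels $b_i\in\{0,1\}$, multiply the signal by $\mathrm{diag}(b)$. We arrange that, on entering layer $l$, the signal is $b_ia_le_{i_{\ge l}}$, where $a_1=L^{-1/2}$. The $l$-th carrier is passed along by identity activations until layer $l$ uses it.

If $n_l=1$, layer $l$ passes the signal unchanged, and $a_{l+1}=a_l\ge a_l\Gamma_l(j_l)/2$.

Otherwise, let $H$ be an orthogonal Hadamard matrix of order $n_l$. Add the signal to the $l$-th carrier, divide by $\sqrt2$, and apply $H\otimes I$. This linear map has norm one. Its output is supported on the $n_l$ coordinates of the block $i_{\ge l+1}$, and each of them has magnitude
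$$\tau+\frac{b_ia_l}{\sqrt{2n_l}},\qquad\text{where }\tau=\frac1{\sqrt{2Ln_l}}\ge2^{1-j_l}.$$
Apply the activation $\varphi(t)=\frac12\omega_l(\tau)(|t|-\tau)_+$, which belongs to $\mathcal A(\omega_l)$ with $c=0$. Then sum each block with weights $n_l^{-1/2}$. The result is $b_ia_{l+1}e_{i_{\ge l+1}}$, where
$$a_{l+1}=\frac{a_l\,\omega_l(\tau)}{2\sqrt2}\ge\frac{a_l\Gamma_l(j_l)}3.$$

The matrix $\mathrm{diag}(b)$ and the block sums are contractions, so each can be absorbed into the next weight matrix. The output layer sums the $n_L$ signal coordinates with weights $2^{-j_L}$. Hence $f(x_i)=b_ia$ for a number $a\ge3^{-L}L^{-1/2}\Psi_k$ that does not depend on the labels. The points are shattered with threshold and margin $a/2$. ∎

*Proof of the lower bound in Theorem 1.* Repeat each of these points $m/M$ times. Choose $b_i=1$ exactly when the signs attached to the copies of $x_i$ have a positive sum. Khintchine's inequality gives
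$$\mathcal R_m(\mathcal F)\ge\frac{aM}{m}\cdot\frac12\sqrt{\frac{m}{2M}}\ge c_L\Psi_k.\qquad∎$$

The activations in Theorem 6 were chosen for the construction. The next result shows that the Hölder rates also hold for a prescribed activation.

**Theorem 7 (A Fixed Activation).** Suppose that there are $c_0,t_0>0$ such that, for every $t\in(0,t_0]$, some $b\in\mathbb R$ satisfies
$$|\sigma(b+t)+\sigma(b-t)-2\sigma(b)|\ge c_0t^{1+\alpha}.\tag{3}$$
Let $B\ge C_{\sigma,L}$ and $0<\epsilon\le c_{\sigma,L}B$. In a large enough dimension, depth-$L$ networks with activation $\sigma$, spectral norms at most one, arbitrary biases and $f(0)=0$ shatter at least
$$c_{\sigma,L}\,B^{2(L-1)}(B/\epsilon)^{2/\alpha}$$
points of norm $B$ with margin $\epsilon$.

*Proof.* Put $\lambda=\min\{1,c_0/3\}$. We first describe one layer. Fix $t\le t_0$ and $a\ge\sqrt2\,t$. Let $n$ be the largest power of two with $2nt^2\le a^2$, so that $n>a^2/(4t^2)$. The input of the layer is either zero or $ae_{(i,i')}$, with $i\in[n]$.

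Let $H$ be a Hadamard matrix of order $n$ with entries $\pm1$. Use the bias $b$ from (3) and the weight matrix
$$\frac ta\begin{pmatrix}H\\-H\end{pmatrix}\otimes I,$$
whose norm is $t\sqrt{2n}/a\le1$. On a nonzero input, block $i'$ has $n$ preactivations equal to $b+t$ and $n$ equal to $b-t$. All other preactivations equal $b$.

After applying $\sigma$, subtract $\sigma(b)$ and sum each block with weights $(2n)^{-1/2}$. Zero is mapped to zero. A nonzero input is mapped to a fixed multiple of $e_{i'}$, of magnitude at least $\sqrt{n/2}\,c_0t^{1+\alpha}\ge\lambda t^\alpha a$. Multiplying by a scalar in $[-1,1]$ makes the output exactly $\lambda t^\alpha a\,e_{i'}$. These affine operations are absorbed into the next layer.

Now stack $L-1$ such layers, with block parameters $n_1,\dots,n_{L-1}$. The inputs are $Be_i$ for $i\in[n_1]\times\dots\times[n_{L-1}]$, and a diagonal projection deletes those with a negative label. Use $t=t_0$ in the first $L-2$ layers and $t=(2\epsilon/(\lambda^{L-1}B))^{1/\alpha}$ in the last one. Layer $l$ receives amplitude $a=\lambda^{l-1}B$, so the assumptions on $B$ and $\epsilon$ ensure $t\le t_0$ and $a\ge\sqrt2\,t$.

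The network outputs $2\epsilon$ on positive inputs and $0$ on negative ones. Multiplying the bounds $n_l>a^2/(4t^2)$ gives the stated number of points. ∎

Condition (3) holds with $\alpha=1$ whenever $\sigma$ has a nonzero second derivative at some point. Together with Corollary 2, this gives the sample complexity $\tilde\Theta(B^{2L}/\epsilon^2)$ for GELU, SiLU, softplus, ELU and tanh.

### 3.4 Privacy Guarantee

A sketch is drawn without looking at the data, so it can be used as the range of a private mechanism. Apply (2) with accuracy $\Psi_k$ and add the approximation error from Theorem 5. For every $k\ge0$ and $m\ge2$, we find that $\mathcal F$ has a $(\gamma_k,1/m)$-sketch of size $D_k$, where
$$\gamma_k=2(k+2)^{L-1}\Psi_k,\qquad D_k=C_L\,4^k\,(k+\log(2m))^{10L}.$$

**Algorithm 1** (Private learning of spectrally bounded networks)

**Inputs:** samples $(x_i,y_i)\in\mathcal X\times\{\pm1\}$ for $i\in[m]$, privacy budget $\epsilon_p$, level $k$.

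**Output:** a classifier $\hat h$.

1. Draw the set $\mathcal H$ of the $(\gamma_k,1/m)$-sketch of $\mathcal F$.
2. For each $h\in\mathcal H$, count the mistakes $E(h)=\#\{i:y_ih(x_i)\le0\}$.
3. Return $h\in\mathcal H$ with probability proportional to $\exp(-\epsilon_pE(h)/2)$.

**Theorem 8 (Private Margin Bound).** Algorithm 1 is $\epsilon_p$-differentially private. If the samples are i.i.d. and $\gamma\ge\gamma_k$, then
$$\mathbb E\,\mathbb P\big(y\hat h(x)\le0\big)\le\inf_{f\in\mathcal F}\mathbb P\big(yf(x)\le\gamma\big)+\frac1m+\sqrt{\frac{D_k}{2m}}+\frac{2D_k}{\epsilon_pm}.$$
In the setting of Corollary 2, for every $0<\gamma\le B_L$ one can choose $k$ with $\gamma_k\le\gamma$ and $D_k=\tilde O(\kappa^2(B_L/\gamma)^{2/\alpha})$.

*Proof.* Given $\mathcal H$, the algorithm is the exponential mechanism [13] for a score of sensitivity one, so it is $\epsilon_p$-differentially private. The Gibbs variational principle gives $\mathbb E\,E(\hat h)\le\min_hE(h)+2D_k/\epsilon_p$. By Hoeffding's lemma, the expected maximum over $\mathcal H$ of population error minus empirical error is at most $\sqrt{D_k/(2m)}$.

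Fix $f\in\mathcal F$. Its sketch $\hat f\in\mathcal H$ is independent of the samples and has expected error at most $\mathbb P(yf(x)\le\gamma)+1/m$. Since $\min_hE(h)\le E(\hat f)$, the bound follows. The last claim follows from $\Psi_k\le2^LB_L(\kappa2^{-k})^\alpha$. ∎

## 4 Discussion

We determined the size-independent sample complexity of spectrally bounded networks, up to logarithmic factors, at every fixed depth and for every smoothness profile. The exponent of the accuracy depends only on the smoothness. The depth enters through a product, over the hidden layers, of the number of neurons that one input can drive into the nonlinear range.

The results have limits. The upper and lower bounds differ by a factor $C_L(\log m)^{5L}$, so they are sharp only at fixed depth. The upper bound is large when the input norm or the spectral norms are large, and the lower bounds show that this cannot be avoided without further assumptions. Algorithm 1 does not run in polynomial time. It would be interesting to remove the logarithmic factors, and to determine how much a Frobenius constraint around initialization improves the fully size-independent rate.

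## Appendix

We prove Lemma 4. Lemma 9 describes one neuron in a way that keeps it silent wherever it is inactive. Lemma 10 sparsifies the output weights.

**Lemma 9.** Let $\mathcal G$ have type $(1,p)$, and let $0<\eta\le1$ and $0<\delta'\le\frac12$. Consider the functions $q=\psi\circ g$, where $g\in\mathcal G$ and $\psi$ is $1$-Lipschitz with $\psi(0)=0$. They have a sketch of size $C\eta^{-2}\log^p(8/(\eta\delta'))$ such that, for each $x$, with probability at least $1-\delta'$,
$$|\hat q(x)-q(x)|\le\eta\,\mathbf 1\{q(x)\ne0\}.\tag{4}$$

*Proof.* Take an $(\eta/4,\delta')$-sketch $\hat g$ and clip it to $[-1,1]$. The admissible functions $\psi$ on $[-1,1]$ have a uniform $\eta/4$-net of cardinality $e^{C/\eta}$. Let $\chi$ be the member of the net nearest to $\psi$. With probability at least $1-\delta'$, we have $|\chi(\hat g(x))-q(x)|\le\eta/2$. On this event, the function
$$\hat q=\chi(\hat g)\,\mathbf 1\{|\chi(\hat g)|>\eta/2\}$$
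satisfies (4). ∎

**Lemma 10.** Let $\|u\|\le1$, $n\ge1$, $0<t\le\sqrt n$ and $0<\delta\le\frac12$. There is a random vector $\hat u$ with the following properties.

1. It has at most $28n\log(4/\delta)/t^2$ nonzero entries.
2. Its entries lie in a set of at most $9n^{3/2}/t$ numbers that depends only on $n$ and $t$.
3. For each fixed vector $e$ with at most $n$ nonzero entries, $|\langle\hat u-u,e\rangle|\le t\|e\|_\infty$ with probability at least $1-\delta$.

*Proof.* Put $\lambda=\log(4/\delta)$, $a=t/(4n)$ and $\theta^2=t^2/(14n\lambda)$. Round the entries of $u$ toward zero to multiples of $a$, and call the result $u'$. Independently for each $i$, set $v_i=u_i'/p_i$ with probability $p_i=\min\{1,u_i'^2/\theta^2\}$, and set $v_i=0$ otherwise. Obtain $\hat u$ by rounding $v$ in the same way. If $v$ has more than $2/\theta^2$ nonzero entries, set $\hat u=0$ instead.

Property 1 holds by construction. Since nonzero entries of $u'$ have magnitude at least $a$, we have $|v_i|\le\max\{1,\theta^2/a\}\le\sqrt n$. This gives property 2.

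For property 3, assume $\|e\|_\infty\le1$. Each rounding changes the inner product by at most $na=t/4$. The variables $v_i-u_i'$ are centered, have variance at most $\theta^2$, and are bounded by $\theta^2/a=4n\theta^2/t$. Bernstein's inequality gives
$$\mathbb P\big(|\langle v-u',e\rangle|>t/2\big)\le2\exp\Big(-\frac{3t^2}{40n\theta^2}\Big)\le\frac\delta2.$$
The expected number of nonzero entries of $v$ is at most $\theta^{-2}$, and $\theta^{-2}\ge14\lambda$. By Chernoff's bound, this number exceeds $2\theta^{-2}$ with probability at most $e^{-14\lambda/3}\le\delta/2$. ∎

*Proof of Lemma 4.* By scaling, assume $\rho=1$. Write $f=\sum_iu_iq_i$ with $q_i=\psi_i\circ g_i$. Then $|q_i|\le1$ and $|f|\le\sqrt n$, so we may assume $\gamma<\sqrt n$. Set
$$\ell=\log\frac{2\sqrt n}{\gamma\delta},\qquad K=\Big\lceil\log_2\frac{2\sqrt n}{\gamma}\Big\rceil,\qquad\eta_r=2^{-r},\qquad t_r=\frac{\gamma}{6K\eta_r}.$$
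Then $\ell>1$, $K\le C\ell$, and $t_r\le\sqrt n$ for $r\in[K]$.

*Construction.* For each $r\in[K]$, draw $\hat u^{(r)}$ from Lemma 10 with parameters $t_r$ and $\delta/(2K)$. Its support has size at most
$$M_r=\frac{28n\log(8K/\delta)}{t_r^2}\le C\ell^3\,\frac{n\eta_r^2}{\gamma^2}.$$
Let $M=\sum_rM_r$ and $\delta'=\delta/(4M)$.

Independently of these vectors, draw one set $\mathcal H_r$ from Lemma 9 with parameters $\eta_r$ and $\delta'$, for each $r\in[K]$. Select $\hat q_{i,r}\in\mathcal H_r$ for every neuron $i$. Put $\mathcal H_0=\{0\}$ and $\hat q_{i,0}=0$, which satisfies (4) with $\eta_0=1$. Define
$$\hat f=\sum_{r=1}^K\sum_i\hat u^{(r)}_i\,(\hat q_{i,r}-\hat q_{i,r-1}).$$

*Size.* The $r$-th inner sum is specified by at most $M_r$ triples, each consisting of a coefficient, a member of $\mathcal H_r$ and a member of $\mathcal H_{r-1}$. The indices of the neurons need not be recorded. Since $\log(8/(\eta_r\delta'))\le C\ell$, the logarithm of the number of possible functions $\hat f$ is at most
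$$\sum_{r=1}^KM_r\big(C\ell+\log n+C_p\eta_r^{-2}\ell^p\big)\le C_p\,\frac{n\log(2n)}{\gamma^2}\,\ell^{p+4}.$$

*Accuracy.* Fix $x$. Let $\tilde q_{i,r}=\hat q_{i,r}(x)$ if (4) holds for this pair, and let $\tilde q_{i,r}=q_i(x)$ otherwise. At most $2M$ pairs $(i,r)$ occur in $\hat f$, and they are chosen independently of the neuron sketches. Therefore, with probability at least $1-\delta/2$,
$$\hat f(x)=\sum_{r=1}^K\langle\hat u^{(r)},e^{(r)}\rangle,\qquad e^{(r)}_i=\tilde q_{i,r}-\tilde q_{i,r-1}.$$

Each $e^{(r)}$ is supported on the at most $n$ neurons that are active at $x$. It satisfies $\|e^{(r)}\|_\infty\le3\eta_r$ and is independent of $\hat u^{(r)}$. By Lemma 10, with probability at least $1-\delta/2$,
$$\sum_{r=1}^K\big|\langle\hat u^{(r)}-u,e^{(r)}\rangle\big|\le\sum_{r=1}^K3\eta_rt_r=\frac\gamma2.$$

Finally, $\sum_r\langle u,e^{(r)}\rangle=\sum_iu_i\tilde q_{i,K}$, which differs from $f(x)$ by at most $\eta_K\sqrt n\le\gamma/2$. Hence $|\hat f(x)-f(x)|\le\gamma$ with probability at least $1-\delta$. ∎
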